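# A Stability Dichotomy for Determinate Register Automata over Extendable Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $SL^*$ algorithm of Cassel, Howar, Jonsson, and Steffen learns register automata over a given theory of data values. It rests on one direction of a Myhill-Nerode theorem: if the symbolic Nerode equivalence of a language has finite index, then the language is accepted by a *simple register automaton* (SRA), in which every word has a run and all runs over a word agree. We determine when the converse can hold, for theories with finitely many relations including equality.

The dividing line is model-theoretic *stability*. Over every unstable theory, we construct an SRA that cannot be determinized and whose language has infinite index for every tree oracle. Over every stable, weakly extendable theory, all SRAs can be determinized. It follows that a theorem of Klin, Lasota, and Toruńczyk for equality, that nondeterministic and co-nondeterministic implies deterministic, holds for a weakly extendable theory if and only if the theory is stable. For the theory of equality, we also show that determinizing an SRA with $r$ registers and polynomially many locations takes $2^{\Theta(r\log r)}$ registers in the worst case.

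## 1. Introduction

Angluin's $L^*$ algorithm [Ang87] can learn the language of any finite automaton, because all such languages have a Nerode equivalence of finite index. Cassel et al. [CHJS16] carry this method over to register automata. Their $SL^*$ algorithm takes two parameters: a *theory*, which lists the tests allowed on data values, and a *tree oracle*, which describes symbolically how a prefix can be continued. The oracle induces a Nerode equivalence, and languages of finite index are called *regular*. For *strongly extendable* theories and *canonical* oracles, they prove that every regular language is accepted by an SRA [CHJS16, Theorem 6.3]. They also outline an extension to *weakly extendable* theories.

Their termination argument assumes that the target language is regular. A converse theorem would replace this by the assumption that the target is an SRA. We ask for which theories some choice of oracle gives such a converse.

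The question is nontrivial because SRAs are *determinate* rather than deterministic. Under Definition 4.3 of [CHJS16], a run may get stuck, provided that some run reaches the end of the word and that all such runs agree. Different runs can thus remember different data values. We work with this definition as stated. If one also demands that no run gets stuck, then strengthening the guards yields a deterministic automaton (cf. [DFH+24]).

**Contribution.** All theories in this paper have finitely many relations, one of which is equality. A theory is *unstable* if some Boolean combination of its relations contains arbitrarily large half graphs, and *stable* otherwise. We prove the following.

- Over every unstable theory, some SRA language has $2^{\Omega(N)}$ residuals after prefixes that use only $N$ data values. It is not regular for any tree oracle, and $SL^*$ with exact equivalence queries does not terminate on it.
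- Over every stable, weakly extendable theory, if a language and its complement are accepted by nondeterministic register automata, then the language is accepted by a deterministic one.
- Hence, a strongly extendable theory has a canonical tree oracle that makes all SRA languages regular exactly when it is stable. As the definition in [CHJS16] allows, our oracle depends on the whole language. We do not claim that it can be realized by testing.
- Over equality, $n^2\,2^{O(r\log r)}$ registers suffice to determinize an SRA with $n$ locations and $r$ registers. Already for $n=O(r^2)$, as many as $r!$ can be necessary.

Of the four theories implemented in [CHJS16], only equality admits the converse.

**Related work.** The closest result is due to Klin, Lasota, and Toruńczyk [KLT21]. For register automata with equality and without guessing [KF94], they show that a language is deterministic if both it and its complement are nondeterministic. From their work we take the idea of describing a residual by the states of the two automata that are compatible with it. To our recollection they also note that the theorem fails for ordered data, and we claim no novelty for that case. What is new here is the exact boundary. It requires counterexamples that use no order, for instance over the random graph, and a determinization proof that uses no special property of equality.

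SRAs are the data analogue of self-verifying finite automata, whose determinization was analyzed through compatible states by Jirásková and Pighizzini [JP11]. Building automata from orbits of residuals follows [BKL14]. Clemente et al. [CLP22] turn bounds on supports into bounds on registers. They also show that for general nondeterministic automata over equality, the number of registers of an equivalent deterministic automaton has no computable bound. Vaandrager and Midya [VM22] obtain both directions of a Myhill-Nerode theorem for symbolic traces, which record the guards of an automaton, whereas we consider only its data language. Our main external tool is Shelah's theorem [She90] on Keisler's finite cover property [Kei67].

**Outline.** Section 2 gives the intuition, and Sections 3 and 4 the definitions. Section 5 treats unstable theories and Section 6 stable ones. Section 7 combines them into the dichotomy. Section 8 considers particular theories, and Section 9 concludes.

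## 2. Main Ideas

Up to an end marker, an SRA is a pair of nondeterministic automata, one for a language and one for its complement. Such a pair can implement a lookup table, provided that both the presence and the absence of a value can be certified by a bounded number of stored values.

**Example (Sorted table).** Over $\langle\mathbb R,\{<,=\}\rangle$, consider the words $\mathsf{item}(a_1)\cdots\mathsf{item}(a_n)\,\mathsf{ask}(z)$ in which $a_1<\dots<a_n$ and $z$ is one of the $a_i$. Every run can check that the table is sorted. A run certifies presence by storing one item, and absence by storing the endpoints of the gap that contains $z$. A deterministic automaton would have to remember the whole table. □

**Tables without an order.** An unstable theory offers only a formula $\varphi$ and tuples with $\varphi(\bar a_i,\bar b_j)\Leftrightarrow i\le j$. To look up $\bar z$, we find a position $i$ where $\varphi(\bar z,\bar b_i)$ switches from false to true. Then $\bar a_i$ is the only entry that can equal $\bar z$.

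The obstacle is that a run may be unable to check that its input has this pattern, yet the runs must agree on all inputs. We therefore insert one entry per round and repeat the entire table in each round. An entry is deleted as soon as a round treats it incorrectly. A tuple can pass a round only by occurring in it, so a run can store the queried tuple in time to check that it is never inserted again.

**Bounded covers.** For determinization, say that a state of the first automaton *overlaps* a state of the second if they accept a common suffix. After any prefix, the reachable states expose one member of each overlapping pair as wrong. Over a stable, weakly extendable theory, a bounded number of reachable states already expose all pairs. These few states determine the residual.

## 3. Theories and Data Languages

A *theory* $\langle\mathcal D,\mathcal R\rangle$ consists of an infinite set $\mathcal D$ and a finite set $\mathcal R$ of relations on $\mathcal D$ that contains equality. Unless we say otherwise, a *formula* is a Boolean combination of relations from $\mathcal R$ applied to variables. We write $\bar a\approx\bar b$ if the tuples $\bar a$ and $\bar b$ satisfy the same formulas.

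A *data word* over a finite set $\Sigma$ of actions is a sequence of symbols $\alpha(d)$ with $\alpha\in\Sigma$ and $d\in\mathcal D$. We write $u\approx u'$ if the two words have the same actions and their value sequences are related by $\approx$. A *data language* is a union of $\approx$-classes. Statements about all languages or automata range over all finite $\Sigma$.

**Definition 3.1 (Extendability [CHJS16]).** Every word is *0-extendable*. A word $u$ is *$(k+1)$-extendable* if for all $u'\approx u$ and all $\alpha(d')$ there is a $k$-extendable word $u\alpha(d)\approx u'\alpha(d')$. A theory is *weakly extendable* if, for every $k$, every $\approx$-class contains a $k$-extendable word. It is *strongly extendable* if every word is 1-extendable, and hence $k$-extendable for all $k$. □

**Definition 3.2 (Stability).** A *ladder* of length $N$ for a formula $\varphi(\bar x,\bar y)$ consists of tuples $\bar a_1,\dots,\bar a_N$ and $\bar b_0,\dots,\bar b_N$ such that $\varphi(\bar a_i,\bar b_j)$ holds iff $i\le j$. A theory is *stable* if no formula has ladders of all lengths. □

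**Definition 3.3 (Growth).** The *residual* of $\mathcal L$ after $u$ is $u^{-1}\mathcal L=\{v: uv\in\mathcal L\}$. The *growth* $g_{\mathcal L}(N)$ is the supremum, over all $F\subseteq\mathcal D$ with $|F|\le N$, of the number of residuals after words with values in $F$. □

## 4. Register Automata and Tree Oracles

A *nondeterministic register automaton* (NRA) has finitely many locations. Each location has a finite set of registers and a label $+$ or $-$. The initial location has no registers.

There are finitely many transitions $\langle l,\alpha(p),g,\pi,l'\rangle$. The guard $g$ is a conjunction of possibly negated relations over $p$ and the registers of $l$. The assignment $\pi$ fills each register of $l'$ from $p$ or from a register of $l$. Thus registers only hold values read from the input. An NRA can test any formula, by using one transition for each disjunct of a disjunctive normal form.

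A *state* is a location together with a valuation of its registers. A run over a word reads the whole word, and it accepts or rejects according to the label of its last location. The language of an NRA consists of the words that have an accepting run.

**Definition 4.1 (Simple register automaton [CHJS16]).** An NRA is an *SRA* if

- at every location that has $\alpha$-transitions, the disjunction of their guards is true,
- every data word has a run, and
- no data word has both an accepting and a rejecting run.

We call an SRA *total* if every location has transitions for every action. It is a *deterministic register automaton* (DRA) if, in addition, the guards for each location and action are mutually exclusive. □

We also recall tree oracles from [CHJS16]. Let $u$ have values $d_1,\dots,d_k$, let $\nu_u(x_i)=d_i$, and let $V$ be a finite set of action sequences. A *tree oracle* $\mathcal O$ returns a tree-shaped automaton $\mathcal O_{\mathcal L}(u,V)$. Started with the valuation $\nu_u$, the tree classifies each $v$ with action sequence in $V$ according to whether $uv\in\mathcal L$. Its register $x_i$ may only hold the $i$th value of $uv$.

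For a bijection $\gamma$ between registers, $\mathcal T\simeq_\gamma\mathcal T'$ means that the trees are isomorphic under a renaming that acts as $\gamma$ on the root registers. Words $u,u'$ are *Nerode equivalent* if a single $\gamma$, between subsets of $\{x_1,\dots,x_{|u|}\}$ and $\{x_1,\dots,x_{|u'|}\}$, gives $\mathcal O_{\mathcal L}(u,V)\simeq_\gamma\mathcal O_{\mathcal L}(u',V)$ for all $V$. The language $\mathcal L$ is *regular* for $\mathcal O$ if this equivalence has finite index.

**Lemma 4.2.** If $\mathcal L$ is accepted by a total SRA, or is regular for some tree oracle, then $g_{\mathcal L}$ is bounded by a polynomial.

*Proof.* In a total SRA, any run over $u$ can be continued over any suffix, and the resulting verdict is correct. So any state reached by $u$ determines $u^{-1}\mathcal L$. With $n$ locations and at most $r$ registers in each, this gives $g_{\mathcal L}(N)\le nN^r$ for $N\ge1$.

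Now let $u_1,\dots,u_n$ represent the Nerode classes for an oracle $\mathcal O$, and let $u$ have values in $F$. Choose $i$ and $\gamma$ with $\mathcal O_{\mathcal L}(u_i,V)\simeq_\gamma\mathcal O_{\mathcal L}(u,V)$ for all $V$. If $V$ consists of the action sequence of $v$, then $uv\in\mathcal L$ iff $\mathcal O_{\mathcal L}(u_i,V)$ accepts $v$ under $\nu_u\circ\gamma$. So $u^{-1}\mathcal L$ is determined by $i$ and a partial map from $\{x_1,\dots,x_{|u_i|}\}$ to $F$. Hence $g_{\mathcal L}(N)\le\sum_i(N+1)^{|u_i|}$. □

For a new action $\mathsf{end}$, let $\mathcal L^{\dashv}=\{w\,\mathsf{end}(d): w\in\mathcal L,\ d\in\mathcal D\}$. Its growth is at least that of $\mathcal L$.

**Lemma 4.3.** Suppose that $\mathcal L$ and its complement are accepted by NRAs with $n$ locations in all and at most $r$ registers per location. Then $\mathcal L^{\dashv}$ is accepted by an SRA with $n+4$ locations and at most $r$ registers per location.

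*Proof.* Take the disjoint union of the two NRAs, and add locations *start*, *idle*, *yes*, and *no* without registers. Relabel so that only *yes* has label $+$. The location *start* is initial, and it gets copies of the transitions that leave the two old initial locations. Add the following transitions, all with guard true:

- from every location other than *yes* and *no* to *idle*, on every action other than $\mathsf{end}$;
- on $\mathsf{end}$, from the formerly accepting locations of the first NRA to *yes*, and from those of the second to *no*;
- on $\mathsf{end}$, from *start* to *yes* if $\epsilon\in\mathcal L$, and to *no* otherwise;
- from *yes* and *no* to *no*, on every action.

Wherever there is an $\alpha$-transition, there is one with guard true. A word without $\mathsf{end}$ has a run, and all its runs reject. Any other word has the form $w\,\mathsf{end}(d)\,w'$ with no $\mathsf{end}$ in $w$. Exactly one of the two NRAs accepts $w$. So a run exists, and each run accepts iff $w\in\mathcal L$ and $w'=\epsilon$. □

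## 5. A Lower Bound for Unstable Theories

This section makes no extendability assumption. Fix a formula $\varphi(\bar x,\bar y)$ with ladders of all lengths, and let $k=|\bar x|$ and $\ell=|\bar y|$. For a tuple $\bar d$, we abbreviate $\alpha(d_1)\alpha(d_2)\cdots$ by $\alpha(\bar d)$.

**Definition 5.1 (Round).** A *round* is a word
$$\mathsf{new}(\bar c)\ \mathsf{test}(\bar b_0)\ \mathsf{item}(\bar a_1)\,\mathsf{test}(\bar b_1)\ \cdots\ \mathsf{item}(\bar a_m)\,\mathsf{test}(\bar b_m)$$
with $m\ge1$, arbitrary $k$-tuples $\bar c,\bar a_i$, and arbitrary $\ell$-tuples $\bar b_i$. The round *inserts* $\bar c$, and the $\bar a_i$ are its *items*. A tuple $\bar z$ *passes* the round if it satisfies the following *clauses*:

1. $\neg\varphi(\bar z,\bar b_0)$;
2. $\varphi(\bar z,\bar b_m)$;
3. for each $i=1,\dots,m$, the clause $\big(\neg\varphi(\bar z,\bar b_{i-1})\wedge\varphi(\bar z,\bar b_i)\big)\rightarrow\bar z=\bar a_i$. □

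A tuple that passes a round is one of its items. Indeed, the first two clauses force a switch from false to true at some $i$, and then $\bar z=\bar a_i$.

Call a word *well formed* if it has the form $R_1\cdots R_n\,\mathsf{ask}(\bar z)$, where $n\ge0$, each $R_j$ is a round, and $\bar z$ is a $k$-tuple. This is a regular condition on the action sequence. Write $\bar c_j$ for the tuple inserted by $R_j$.

**Definition 5.2.** The language $\mathcal L_\varphi$ consists of the well-formed words for which there is a $j$ such that $\bar z=\bar c_j$ and $\bar z$ passes all of $R_j,\dots,R_n$. □

**Lemma 5.3.** A well-formed word lies outside $\mathcal L_\varphi$ iff there is an $s\in\{0,\dots,n\}$ such that

- (a) if $s\ge1$, then $\bar z$ violates a clause of $R_s$, and
- (b) if $s<n$, then $\bar z$ is an item of $R_{s+1}$, and $\bar z\ne\bar c_j$ for all $j>s$.

*Proof.* Given such an $s$, condition (a) excludes every $j\le s$ as a witness of membership, and (b) excludes every $j>s$.

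Conversely, suppose that the word is not in $\mathcal L_\varphi$. Let $s$ be the index of the last round that $\bar z$ does not pass, or 0 if it passes all rounds. Then (a) holds. If $s<n$, then $\bar z$ passes $R_{s+1},\dots,R_n$. In particular, it is an item of $R_{s+1}$. Moreover, $\bar z=\bar c_j$ with $j>s$ would put the word in $\mathcal L_\varphi$. □

**Lemma 5.4.** Both $\mathcal L_\varphi$ and its complement are accepted by NRAs.

*Proof.* Both automata track well-formedness in their locations.

The automaton for $\mathcal L_\varphi$ chooses a round $R_j$ and stores $\bar c_j$. It evaluates the clauses of this and all later rounds on $\bar c_j$, for which it keeps the two latest test tuples and the latest item. Finally, it checks that $\bar z=\bar c_j$.

The automaton for the complement accepts all words that are not well formed. On the others, it guesses the index $s$ of Lemma 5.3 as it reads.

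- If $s\ge1$, it chooses a clause of $R_s$, records its kind in the location, and stores its at most $k+2\ell$ data values.
- If $s<n$, it stores $\bar c_{s+1}$ and one item $\bar a$ of $R_{s+1}$. At each later round $R_j$, it checks that $\bar a\ne\bar c_j$.

After reading $\bar z$, it checks that $\bar z$ violates the stored clause (if $s\ge1$), and that $\bar z=\bar a$ and $\bar z\ne\bar c_{s+1}$ (if $s<n$). Some run passes these checks exactly when (a) and (b) hold for some $s$. □

**Theorem 5.5.** Over every unstable theory, there is an SRA whose language has growth $2^{\Omega(N)}$. This language is not accepted by any total SRA, and is not regular for any tree oracle.

*Proof.* By Lemmas 5.4 and 4.3, some SRA accepts $\mathcal L_\varphi^{\dashv}$. Take a ladder of length $N$, and for $1\le i\le N$ let
$$R(i)=\mathsf{new}(\bar a_i)\ \mathsf{test}(\bar b_0)\ \mathsf{item}(\bar a_1)\,\mathsf{test}(\bar b_1)\cdots\mathsf{item}(\bar a_N)\,\mathsf{test}(\bar b_N).$$
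The formula $\varphi(\bar a_h,\bar b_j)$ is false for $j<h$ and true for $j\ge h$. So the $\bar a_h$ are distinct, and each of them passes every $R(i)$.

For $T\subseteq\{1,\dots,N\}$, let $u_T$ be the concatenation of the rounds $R(i)$ with $i\in T$, in any order. Then $u_T\,\mathsf{ask}(\bar a_h)\in\mathcal L_\varphi$ iff $h\in T$. The words $u_T$ thus have $2^N$ different residuals, and together they use at most $kN+\ell(N+1)$ values. The remaining claims follow from Lemma 4.2. □

**Corollary 5.6.** Over every unstable theory, there is an SRA language on which $SL^*$ with exact equivalence queries does not terminate, whichever tree oracle it uses.

*Proof.* The suffix set of $SL^*$ always contains $\Sigma$. In a hypothesis, every location therefore has transitions with exhaustive guards for every action. A hypothesis without a counterexample neither accepts nor rejects any word wrongly, so it is a total SRA for the target. For the language of Theorem 5.5, there is none. □

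## 6. Determinization over Stable Theories

Throughout this section, the theory is stable and weakly extendable. The NRAs $\mathcal A^+$ and $\mathcal A^-$ accept $\mathcal L$ and its complement, respectively.

### 6.1. Preliminaries

A structure is *homogeneous* if any two tuples with $\bar a\approx\bar b$ are related by an automorphism.

**Lemma 6.1.** There is a countable homogeneous structure $M$ that has, up to isomorphism, the same finite substructures as $\langle\mathcal D,\mathcal R\rangle$.

*Proof.* By Fraïssé's theorem [Hod93, Section 7.1], it suffices to show that these substructures have the amalgamation property. Let the words $u_1v_1$ and $u_2v_2$ enumerate two of them, where $u_1\approx u_2$ enumerate the parts to be identified. Choose a $k$-extendable $u\approx u_1$ with $k\ge|v_1|,|v_2|$. Applying Definition 3.1 repeatedly gives $v_1',v_2'$ with $uv_i'\approx u_iv_i$. The values of $uv_1'v_2'$ form an amalgam. □

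The same $\approx$-classes of words occur over $\mathcal D$ and over $M$, and the transition sequences that an automaton can follow depend only on the class of the word. We may therefore work over $M$.

Since $\mathcal R$ is finite, each $M^m$ has finitely many orbits under automorphisms, and every invariant relation is defined by a formula. This applies in particular to first-order definable relations. Ladders are finite, so no first-order formula has ladders of all lengths in $M$. That is, the first-order theory of $M$ is stable in the usual sense.

We use the following result [She90, Theorem II.4.4].

> Let $T$ be a stable complete first-order theory. Suppose that, for some first-order formula $\psi(\bar x,\bar y)$, there are arbitrarily large finite unsatisfiable sets $\{\psi(\bar x,\bar b_1),\dots,\psi(\bar x,\bar b_n)\}$ whose proper subsets are all satisfiable. Then there is a first-order formula $E(\bar x,\bar x',\bar z)$ such that, for every $n$, some instance $E(\bar x,\bar x',\bar c)$ is an equivalence relation with finitely many, but at least $n$, classes.

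The conclusion is impossible for the theory of $M$. The existence of an instance with a given finite number of classes is a first-order statement, so the parameters $\bar c$ could be found in $M$. But the number of classes depends only on the orbit of $\bar c$, and there are finitely many orbits. So for each $\psi$, the minimal unsatisfiable finite sets have bounded size.

A *sort* is an invariant subset of a finite disjoint union of powers of $M$. For example, the states of an NRA form a sort. A map is *equivariant* if it commutes with automorphisms.

Every sort is an equivariant image of an invariant subset of a single power of $M$. To see this, pad the tuples to a common length, and encode the summand by an equality pattern on additional coordinates.

Given $H\subseteq X\times Y$, we say that $B\subseteq Y$ is a *cover* if every $x\in X$ has some $y\in B$ with $(x,y)\in H$.

**Lemma 6.2 (Bounded covers).** Let $X,Y$ be sorts and let $H\subseteq X\times Y$ be invariant. There is a $K$ such that every finite cover contains a cover of size at most $K$.

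*Proof.* By pulling $H$ back along the encodings just described, we may assume that $X$ and $Y$ each lie in a single power of $M$. Let $\psi(\bar x,\bar y)$ express that $\bar x\in X$ and $(\bar x,\bar y)\notin H$. A nonempty minimal finite cover $B$ gives the minimal unsatisfiable set $\{\psi(\bar x,\bar b):\bar b\in B\}$. Such sets have bounded size. □

### 6.2. Residuals and their supports

Let $S^+$ and $S^-$ be the sorts of states of $\mathcal A^+$ and $\mathcal A^-$. Write $[s]$ for the set of words accepted from the state $s$. States $s\in S^+$ and $t\in S^-$ *overlap* if $[s]\cap[t]\ne\emptyset$. Put
$$X=\{(s,t)\in S^+\times S^- : s\text{ and }t\text{ overlap}\},\qquad Y=S^+\uplus S^-.$$
Let $H$ relate $(s,t)$ to $y$ if either $y\in S^-$ and $y$ overlaps $s$, or $y\in S^+$ and $y$ overlaps $t$. This relation is invariant. For $B\subseteq Y$, define
$$\Phi(B)=\bigcup\{[s] : s\in S^+\text{ overlaps no state in }B\cap S^-\}.$$

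Let $B_u\subseteq Y$ be the set of states that the two automata can reach on $u$. It is finite, because registers only hold values of $u$. The states in $B_u\cap S^+$ together accept $u^{-1}\mathcal L$, and those in $B_u\cap S^-$ together accept its complement. In particular, no two states of $B_u$ overlap.

**Lemma 6.3.** The set $B_u$ is a cover, and $\Phi(B)=u^{-1}\mathcal L$ for every cover $B\subseteq B_u$.

*Proof.* Let $(s,t)\in X$ and $v\in[s]\cap[t]$. Some $y\in B_u$ accepts $v$. If $y\in S^+$, it overlaps $t$, and otherwise it overlaps $s$. So $B_u$ is a cover.

Now let $B\subseteq B_u$ be a cover. No state of $B_u\cap S^+$ overlaps a state of $B$, which gives $u^{-1}\mathcal L\subseteq\Phi(B)$.

For the other inclusion, let $s\in S^+$ overlap no state of $B\cap S^-$, and suppose that some $v\in[s]$ has $uv\notin\mathcal L$. Then $v\in[t]$ for some $t\in B_u\cap S^-$, so $(s,t)\in X$. Let $y\in B$ cover this pair. By the choice of $s$, the state $y$ is not in $S^-$. So $y$ overlaps $t$, which is impossible since both lie in $B_u$. □

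By Lemmas 6.2 and 6.3, every residual equals $\Phi(B)$ for some $B$ of bounded size. The map $\Phi$ is equivariant, and automorphisms map residuals to residuals. Listing $B$ as a tuple and encoding it as above, we obtain an invariant set $Z\subseteq M^m$ and an equivariant surjection $\Psi$ from $Z$ onto the set of residuals.

A set $A\subseteq M$ *supports* a residual $\rho$ if every automorphism that fixes $A$ pointwise also fixes $\rho$. We now know that every residual has a small support. A deterministic automaton needs more, since it must find one among the values that it still holds.

**Lemma 6.4.** There is a $K$ such that every finite support of a residual contains a support of size at most $K$.

*Proof.* Let $h$ be the largest arity in $\mathcal R$. We apply Lemma 6.2 to the sorts $Z$ and $Z\times M^{\le h}$. Relate $\bar z'$ to $(\bar z,\bar e)$ if
$$\Psi(\bar z')=\Psi(\bar z)\quad\text{or}\quad\bar z'\bar e\not\approx\bar z\bar e .$$
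Let $K'$ be the resulting bound, and let the finite set $A$ support $\rho=\Psi(\bar z)$.

We claim that $\{\bar z\}\times A^{\le h}$ is a cover. Suppose that $\bar z'\bar e\approx\bar z\bar e$ for all $\bar e\in A^{\le h}$. An atomic formula mentions at most $h$ elements of $A$. By homogeneity, some automorphism therefore fixes $A$ pointwise and maps $\bar z$ to $\bar z'$. It fixes $\rho$, so $\Psi(\bar z')=\Psi(\bar z)$. This proves the claim.

Take a subcover of size at most $K'$, and let $A_0\subseteq A$ consist of the entries of its tuples $\bar e$. Then $|A_0|\le hK'$. If an automorphism $\sigma$ fixes $A_0$ pointwise, then $\sigma(\bar z)\bar e\approx\bar z\bar e$ for all these $\bar e$. Since $\sigma(\bar z)$ is covered, we get $\sigma(\rho)=\Psi(\sigma(\bar z))=\rho$. So $A_0$ supports $\rho$. □

### 6.3. Automaton construction

For a tuple $\bar a$ of register contents, we define a finite set $G(\bar a)$ of guards. Start with the single guard true, and go through the finitely many atomic formulas $\theta$ over $p$ and the registers. Replace a guard $g$ by $g\wedge\theta$ and $g\wedge\neg\theta$ whenever both are satisfiable under $\bar a$.

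The resulting guards are mutually exclusive and exhaustive under every valuation. Each of them is satisfiable under $\bar a$. If $d$ and $d'$ satisfy the same guard under $\bar a$, then $\bar ad\approx\bar ad'$.

**Theorem 6.5.** Assume a stable, weakly extendable theory. If $\mathcal L$ and its complement are accepted by NRAs, then $\mathcal L$ is accepted by a DRA. For any $K$ that satisfies Lemma 6.4, at most $K$ registers per location are needed.

*Proof.* Consider the pairs $(\rho,\bar a)$ in which $\rho$ is a residual and $\bar a$ is a tuple of at most $K$ distinct values that supports $\rho$. They form finitely many orbits, since $Z\times M^{\le K}$ does. These orbits are the locations. The orbit of $(\rho,\bar a)$ has $|\bar a|$ registers, and has label $+$ iff $\epsilon\in\rho$. The initial location is the orbit of $\mathcal L$ paired with the empty tuple.

Fix a representative $(\rho,\bar a)$ of each location. For each action $\alpha$ and each $g\in G(\bar a)$, choose a value $d$ that satisfies $g$ under $\bar a$. The residual $\rho'=\alpha(d)^{-1}\rho$ is supported by $\bar ad$. By Lemma 6.4, it is supported by a tuple $\bar a'$ of at most $K$ distinct entries of $\bar ad$. Add an $\alpha$-transition with guard $g$ to the orbit of $(\rho',\bar a')$, whose assignment selects these entries.

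We show by induction that if the run over $u$ ends in location $l$ with register contents $\bar b$, then $(u^{-1}\mathcal L,\bar b)\in l$. This holds for $u=\epsilon$.

For the inductive step, let $(u^{-1}\mathcal L,\bar b)=\tau(\rho,\bar a)$, where $\tau$ is an automorphism and $(\rho,\bar a)$ represents $l$. Let the next symbol $\alpha(e)$ satisfy the guard $g$, and let $d,\rho',\bar a'$ be as chosen for $\alpha$ and $g$. Then $\tau^{-1}(e)$ satisfies $g$ under $\bar a$, so $\bar be\approx\bar ad$. Take an automorphism $\sigma$ with $\sigma(\bar ad)=\bar be$. Since $\tau^{-1}\sigma$ fixes $\bar a$, it fixes $\rho$, and hence $\sigma(\rho)=u^{-1}\mathcal L$. It follows that $\sigma(\rho')=(u\alpha(e))^{-1}\mathcal L$. The new register contents are $\sigma(\bar a')$, which completes the induction.

The run over $u$ therefore accepts iff $\epsilon\in u^{-1}\mathcal L$, that is, iff $u\in\mathcal L$. □

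## 7. Nerode Equivalence and Automata

It remains to connect determinization with regularity. In [CHJS16], each guard $g$ that is satisfiable after $u$ has a representative value $\mathsf d_u^g$ satisfying it. Let $\alpha^{-1}V=\{w:\alpha w\in V\}$. A tree oracle is *canonical* if the following hold for all $\mathcal L$, $u$, $u'$, and $V\subseteq V'$.

1. The subtree of $\mathcal O_{\mathcal L}(u,V)$ below an initial $\alpha$-guard $g$ is isomorphic to $\mathcal O_{\mathcal L}(u\alpha(\mathsf d_u^g),\alpha^{-1}V)$.
2. If $\mathcal O_{\mathcal L}(u,V')\simeq_\gamma\mathcal O_{\mathcal L}(u',V')$, then $\mathcal O_{\mathcal L}(u,V)\simeq_\gamma\mathcal O_{\mathcal L}(u',V)$.
3. Each initial $\alpha$-guard $g$ of $\mathcal O_{\mathcal L}(u,V)$ is implied under $\nu_u$ by an initial $\alpha$-guard of $\mathcal O_{\mathcal L}(u,V')$ that $\mathsf d_u^g$ satisfies. Every root register of the first tree is a root register of the second.

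**Proposition 7.1.** Every stable, strongly extendable theory has a canonical tree oracle for which all SRA languages are regular.

*Proof.* We associate a deterministic automaton with each data language $\mathcal L$. If $\mathcal L$ is accepted by an SRA, then exchanging the labels gives an SRA for the complement, and we take the DRA of Theorem 6.5. Otherwise, we take the infinite automaton that has a location for each $\approx$-class of words, stores all distinct values read so far, and uses the guards $G(\bar a)$.

In both cases, the registers always hold distinct values. By strong extendability, in every reachable state each outgoing guard is satisfiable and determines the $\approx$-class of the register contents extended by $p$. In particular, it determines which register, if any, equals $p$.

Let $\mathcal O_{\mathcal L}(u,V)$ be the unfolding of this automaton, from the location reached by $u$, along the action sequences in $V$. Give each register the name $x_i$, where $i$ is the position of the latest occurrence of its value. At the root, this position is determined by $u$. Below the root, it is determined by the guards and assignments on the branch. A register known to equal $p$ is reassigned from $p$. This defines a tree oracle.

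Condition 1 holds by construction. The tree for $V$ is obtained from the tree for $V'$ by pruning according to action sequences. Isomorphisms preserve action sequences, which gives Condition 2. Pruning keeps the root registers and all initial guards of each remaining action, which gives Condition 3.

Finally, suppose that $u$ and $u'$ reach the same location. Let $\gamma$ match the two names of each register, and extend it by $x_{|u|+j}\mapsto x_{|u'|+j}$. This makes their trees isomorphic for every $V$. So every SRA language has finite index. □

**Theorem 7.2 (Dichotomy).** For a weakly extendable theory with finitely many relations including equality, the following are equivalent.

1. The theory is stable.
2. Whenever a language and its complement are accepted by NRAs, the language is accepted by a DRA.
3. Every SRA is equivalent to a DRA.
4. Every SRA language has polynomially bounded growth.

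If the theory is strongly extendable, they are also equivalent to the following.

5. There is a canonical tree oracle for which every SRA language is regular.

*Proof.* Theorem 6.5 gives $1\Rightarrow2$. Exchanging the labels of an SRA complements its language, so $2\Rightarrow3$. Lemma 4.2 gives $3\Rightarrow4$ and $5\Rightarrow4$. Theorem 5.5 gives $4\Rightarrow1$, and Proposition 7.1 gives $1\Rightarrow5$. □

## 8. Some Common Theories

The stable, strongly extendable theories include equality with finitely many constants or data types. They also include an equivalence relation with infinitely many classes, all infinite, which can model sessions grouped by user.

The unstable theories include the random graph and every theory that contains a linear order on its domain. Among the latter are $\langle\mathbb R^+,\{<,=\}\rangle$ and $\langle\mathbb R^+,\{<,=,\mathrm{SUM}\}\rangle$ from [CHJS16]. We now treat the two other theories implemented there.

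### 8.1. The theory of increments

The theory $\langle\mathbb N,\{=,\mathrm{INC}\}\rangle$, where $\mathrm{INC}(a,b)$ means $a+1=b$, is well known to be stable. The next proposition therefore shows that extendability cannot be dropped from Theorem 7.2.

**Proposition 8.1.** Over $\langle\mathbb N,\{=,\mathrm{INC}\}\rangle$, some SRA language has growth at least $2^N$, and hence is not regular for any tree oracle.

*Proof.* Consider words of the form
$$\beta_1(d)\,\beta_2(d+1)\cdots\beta_N(d+N-1)\ \mathsf{count}(d)\,\mathsf{count}(d+1)\cdots\mathsf{count}(d+j-1)$$
with $N,j\ge1$ and $\beta_i\in\{\mathsf{on},\mathsf{off}\}$. This format can be checked deterministically by storing the first and the latest value. Let $\mathcal L$ consist of these words with $j\le N$ and $\beta_j=\mathsf{on}$.

An NRA for $\mathcal L$ checks the format, stores the value of some $\mathsf{on}$-symbol, and compares it with the last value of the word. A word is outside $\mathcal L$ iff one of the following holds:

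- it violates the format;
- its last value is that of some $\mathsf{off}$-symbol;
- the value of $\beta_N$ occurs in a $\mathsf{count}$-symbol other than the last.

An NRA can check each of these, so Lemma 4.3 applies. For fixed $d$, the $2^N$ choices of $\beta_1,\dots,\beta_N$ give different residuals. □

### 8.2. The theory of equality

**Theorem 8.2.** Over $\langle\mathbb N,\{=\}\rangle$, the following hold for every $r\ge1$.

1. Every SRA with $n$ locations and at most $r$ registers per location is equivalent to a DRA with at most $n^2r(6r^3)^{2r}$ registers per location.
2. There is an SRA with $O(r^2)$ locations, $O(r^2)$ actions, and at most $r$ registers per location, such that every equivalent total SRA has a location with at least $r!$ registers.

*Proof of 1.* Here $M=\mathbb N$, and every permutation is an automorphism. Let $\mathcal A^+$ be the SRA, and let $\mathcal A^-$ be its copy with exchanged labels. We bound the subcovers in Lemma 6.3 directly.

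The sort $X$ has at most $n^2(2r)^{2r}$ orbits. Fix one of them. It can be identified with the set of injective maps $z:\{1,\dots,m\}\to\mathbb N$ for some $m\le2r$.

Given a finite cover $B$, we build a tree of injective partial maps, with the empty map at the root. At a node $f$, extend $f$ to an injective total map $z_f$, using new values that do not occur in $B$. Choose $y_f\in B$ that covers $z_f$. The children of $f$ are its injective extensions by one pair $(i,d)$, where $d$ occurs in $y_f$. The tree has depth at most $m$ and branching at most $mr$. So it has at most $(2r^2+1)^{2r}\le(3r^2)^{2r}$ nodes.

For any $z$ in the orbit, descend from the root for as long as some child is a restriction of $z$. At the final node $f$, no value $z(i)$ with $i\notin\mathrm{dom}(f)$ occurs in $y_f$. The same is true of $z_f$. So some permutation fixes $y_f$ and maps $z_f$ to $z$, and hence $y_f$ covers $z$.

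Taking all orbits together, $B$ has a subcover of size at most $n^2(6r^3)^{2r}$. By Lemma 6.3, every residual has a support of size at most $K=n^2r(6r^3)^{2r}$. Over equality, every finitely supported object has a least finite support [GP02]. So this $K$ satisfies Lemma 6.4, and Theorem 6.5 applies.

*Proof of 2.* The actions are $\mathsf{key}$, $\mathsf{ask}$, and $\mathsf{go}_{i,j}$ for $1\le j\le i\le r$. Consider words of the form $w\,\mathsf{ask}(z_r)\cdots\mathsf{ask}(z_1)$, where $w$ contains no $\mathsf{ask}$.

A *search* scans $w$ from left to right in stages $i=r,\dots,1$. Stage $i$ reads the next $i$ symbols and finds the least $j$ such that the $j$th of them has value $z_i$. It then moves to just after the next $\mathsf{go}_{i,j}$-symbol. The search fails if there is no such $j$, or if $w$ ends before the stage is completed. Let $\mathcal L$ consist of the words of this form for which all stages are completed.

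An NRA can simulate the search before it sees the $z_i$. At the start of stage $i$, it holds one chosen value for each of the $r-i$ earlier stages. It stores the $i$ values of the current stage, so that it holds $r$ values in all. It then does one of two things.

- It chooses a $j$ such that the $j$th value differs from the earlier values of the stage, keeps only that value from the stage, and continues.
- It guesses that the stage fails, keeps all $i$ values, and skips the rest of $w$.

On reading the $z_i$, it verifies its choices, and any guess of failure, against the stored values. Only the guesses that follow the actual search pass this verification. The location thus determines the outcome, including the case where $w$ ended too early.

While reading $w$, a location records a stage, a mode, and one index up to $r$. Afterwards, it records the stage reached, a mode, and the number of $\mathsf{ask}$-symbols read. Words not of the required form can be recognized with $O(r)$ locations. So $\mathcal L$ and its complement have NRAs with $O(r^2)$ locations and $r$ registers. Lemma 4.3 gives an SRA for $\mathcal L^{\dashv}$ of the stated size.

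Now define action sequences by $w_0=\epsilon$ and
$$w_i=\mathsf{key}^i\ \mathsf{go}_{i,1}\,w_{i-1}\ \cdots\ \mathsf{go}_{i,i}\,w_{i-1}.$$
Let $u$ have action sequence $w_r$ and pairwise distinct values. If stage $i$ starts at a copy of $w_i$ and chooses $j$, it ends at the start of the $j$th copy of $w_{i-1}$ inside it. There are $r!$ copies of $w_1$, each with one key, and each is reached by some search.

Let $d$ be the value of one of these $r!$ keys, and let $d'$ be fresh. Some suffix in $u^{-1}\mathcal L^{\dashv}$ contains $d$ only as $z_1$ and does not contain $d'$. Replacing $d$ by $d'$ makes the last stage fail. So the transposition of $d$ and $d'$ changes the residual.

In a total SRA for $\mathcal L^{\dashv}$, take any state reached by $u$. The words accepted from it form $u^{-1}\mathcal L^{\dashv}$. If the state did not store $d$, the transposition would fix the state, and hence the residual. The state therefore stores all $r!$ values. □

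Since $SL^*$ returns total automata, its models can need $r!$ registers where an SRA needs $r$. The minimality discussed in [CHJS16, Section 8.3], which is noted there to depend on the oracle, therefore cannot be strengthened to minimality among all SRAs by any choice of oracle.

## 9. Conclusions

We have determined how far the Myhill-Nerode theorem behind $SL^*$ can be reversed. For strongly extendable theories with finitely many relations including equality, some canonical tree oracle gives a converse exactly when the theory is stable. Among weakly extendable theories, the same condition characterizes when SRAs can be determinized. Over an unstable theory, no improvement of the oracle helps, and a learner for all SRA languages needs hypotheses other than total SRAs.

We have not addressed how to realize the oracle of Proposition 7.1 by testing, and we have given explicit register bounds only for equality. We also leave open whether one can decide if a given SRA over an unstable theory, such as dense order, is determinizable.

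## References

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.

[BKL14] M. Bojańczyk, B. Klin, and S. Lasota. Automata theory in nominal sets. *Log. Methods Comput. Sci.*, 10(3), 2014.

[CHJS16] S. Cassel, F. Howar, B. Jonsson, and B. Steffen. Active learning for extended finite state machines. *Formal Aspects Comput.*, 28(2):233–263, 2016.

[CLP22] L. Clemente, S. Lasota, and R. Piórkowski. Determinisability of register and timed automata. *Log. Methods Comput. Sci.*, 18(2):9:1–9:37, 2022.

[DFH+24] S. Dierl, P. Fiterau-Brostean, F. Howar, B. Jonsson, K. Sagonas, and F. Tåquist. Scalable tree-based register automata learning. In *Proc. TACAS 2024*. Springer, 2024. arXiv:2401.14324.

[GP02] M. J. Gabbay and A. M. Pitts. A new approach to abstract syntax with variable binding. *Formal Aspects Comput.*, 13:341–363, 2002.

[Hod93] W. Hodges. *Model Theory*. Cambridge University Press, 1993.

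[JP11] G. Jirásková and G. Pighizzini. Optimal simulation of self-verifying automata by deterministic automata. *Inf. Comput.*, 209(3):528–535, 2011.

[Kei67] H. J. Keisler. Ultraproducts which are not saturated. *J. Symb. Log.*, 32(1):23–46, 1967.

[KF94] M. Kaminski and N. Francez. Finite-memory automata. *Theor. Comput. Sci.*, 134(2):329–363, 1994.

[KLT21] B. Klin, S. Lasota, and S. Toruńczyk. Nondeterministic and co-nondeterministic implies deterministic, for data languages. In *Proc. FoSSaCS 2021*, volume 12650 of *LNCS*. Springer, 2021.

[She90] S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland, 2nd edition, 1990.

[VM22] F. Vaandrager and A. Midya. A Myhill-Nerode theorem for register automata and symbolic trace languages. *Theor. Comput. Sci.*, 912:37–55, 2022.
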